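# On the Absence of Cantor Multipliers for Nonregular Mixed Constraints with Tame Data and Generic Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—When a mixed constraint $g(t,x,u)\le c(t)$ is not regular, the maximum principle involves a measure. We prove that, for tame data and generic bounds $c$, this measure is always the sum of an integrable function and countably many atoms. The dynamics, the running cost and $g$ are assumed locally Lipschitz and the control set compact, all of them definable in an o-minimal structure (for instance, semialgebraic). The singular continuous part of any multiplier is then carried by the times at which $(t,c,\dot c,\dots,c^{(n)})$ lies in a fixed set of positive codimension, $n$ being the dimension of the state. Hence it disappears when almost any polynomial of degree at most $n$ is added to a smooth bound. No constraint qualification, convexity, Legendre condition or assumption on junction times is needed. Examples show that the order $n$ cannot be lowered and that definability cannot be replaced by $C^\infty$ smoothness.

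## I. INTRODUCTION

The form taken by the Pontryagin Maximum Principle (PMP) depends on the constraints imposed along the trajectory. Regular mixed constraints have integrable multipliers and absolutely continuous costates [8]. Pure state constraints have measures as multipliers. Nonregular mixed constraints contain both cases, and their multipliers appear at first as elements of $(L^\infty)^*$.

Becerril and de Pinho [3], [4] derived weak necessary conditions with such finitely additive multipliers. In [3] they asked what kind of multipliers one should expect, and they called for a theory that includes the Weierstrass condition, nonsmooth data and pure state constraints. Dmitruk and Osmolovskii [10], [11], building on the theory of Dubovitskii and Milyutin (see [9], [19]), stated the weak conditions with an ordinary measure $\mu$ carried by the times at which regularity fails. For constraints linear in the control, see also [1].

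Any measure on an interval decomposes as

$$\mu=\mu_{a}+\mu_{d}+\mu_{c},\tag{1}$$

where $\mu_a$ is absolutely continuous, $\mu_d$ is atomic and $\mu_c$, the *Cantor part*, is singular and has no atoms. The first two terms give a differential equation with jumps, which can be integrated and compared with a computed solution. The third makes the costate move like a devil's staircase, a motion seen neither in its derivative nor in its jumps.

The results known to us that exclude $\mu_c$ rest on nondegeneracy. Hager [16] treats first order state constraints under independence and coercivity conditions. Frankowska [15] requires monotonicity of the gradient of the Hamiltonian in normal directions. For constraints of higher order, Bonnans and Hermant [6] assume linear independence, a strengthened Legendre condition and finitely many junction times. For a single nonregular mixed constraint, Becerril and Cortez [2] give conditions under which the finitely additive part vanishes altogether. Yet controls may be bang-bang, singular or chattering, and even a linear-quadratic problem may have infinitely many junctions [20].

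The aim of this paper is to show that, for tame problems, the Cantor part is exceptional whatever the behaviour of the control. Suppose that the data are locally Lipschitz and definable in an o-minimal structure, and that the control set is compact and definable. We construct a closed definable set $\Sigma$ with empty interior such that, for every smooth bound $c$ and every multiplier of the PMP,

$$\mu_c\ \text{ is carried by }\ \{t:\ (t,c(t),\dot c(t),\dots,c^{(n)}(t))\in\Sigma\}.\tag{2}$$

This is Theorem 5.5. For semialgebraic data, an analytic bound can thus produce a Cantor part only if it solves one fixed nontrivial algebraic differential equation. For any smooth bound, almost every polynomial perturbation of degree at most $n$ removes the Cantor part for all extremals and all endpoint conditions at once. Only the bound is perturbed. The dynamics keep their structure and pure state constraints remain pure.

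The proof uses derivations of the field $\mathbb R$. At $\mu_c$-almost every time two motions are superposed: the Hamiltonian motion, and an infinitely faster one driven by $\mu_c$. We represent them by two derivations. Outside $\Sigma$, their iterated brackets would span an isotropic subspace of dimension $n+1$ in the symplectic space $\mathbb R^{2n}$, which is impossible. The derivations are those of Fornasiero and Kaplan [14], and the estimate that links them to trajectories is a variant of Verdier's condition for definable sets [17]. Tameness and generic perturbations have been combined before in finite dimensional optimization; see [12].

Section II describes the problem and its multipliers, and Section III contains examples. Section IV collects what we need on derivations. The main theorem is proved in Section V. In Section VI we show that every strong local minimizer has multipliers of the kind considered, with the Weierstrass condition. We close with some open questions.

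We write $\partial$ and $N^C$ for Clarke's generalized gradient and normal cone [7], and $\partial^L$ and $N^L$ for the limiting ones. By $N_U(u)$ we denote the closed convex hull of all limits of Clarke normals to $U$ at points tending to $u$. For convex $U$ this is the usual normal cone. A function $q$ of bounded variation on $[0,1]$ comes with outer values $q(0-)$ and $q(1+)$, so that $dq$ may have atoms at the endpoints. Throughout, $y=(t,x)$ and $j^nc(t)=(t,c(t),\dots,c^{(n)}(t))$.

## II. MULTIPLIERS FOR NONREGULAR MIXED CONSTRAINTS

Let us consider the problem

$$(P_c)\quad\begin{cases}\text{Minimize } \varphi(x(0),x(1))+\int_0^1L(t,x(t),u(t))\,dt\\ \text{subject to }\ \dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U\quad\text{a.e.},\\ g(t,x(t),u(t))\le c(t)\quad\text{a.e.},\\ (x(0),x(1))\in E,\end{cases}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^k$ and $g$ takes values in $\mathbb R^m$. Some components of $g$ may be independent of $u$. An admissible process is a *strong local minimizer* if it is optimal among the admissible processes whose states are uniformly close to its own. We use two hypotheses.

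**(H1)** The functions $f,L,g,\varphi$ are locally Lipschitz, $U$ is compact, $E$ is closed and $c:\mathbb R\to\mathbb R^m$ is of class $C^\infty$.

**(H2)** $f,L,g$ and $U$ are definable in one o-minimal expansion of the real field.

We refer to [13] for o-minimal structures. Hypothesis (H2) covers semialgebraic data and analytic functions restricted to compact boxes. It is preserved by maxima, minima and distance functions. It does not concern $\varphi$, $E$ or $c$.

Set $G_j(y,u)=g_j(y,u)-c_j(t)$. For $q=(h,p)\in\mathbb R\times\mathbb R^n$, set

$$H(y,u,q)=h+p\cdot f(y,u)-\lambda_0L(y,u).$$

Generalized gradients of $G_j$, $g_j$ and $H$ are taken with respect to $(y,u)$.

**Definition 2.1:** The set $\mathcal P(y)$ of *phase directions* is the convex hull of the pairs $(\nu,\gamma)\in\mathbb R^{1+n}\times\mathbb R^m_+$ with $\sum_j\gamma_j=1$ for which some $u\in U$ satisfies

$$G(y,u)\le0,\qquad\gamma\cdot G(y,u)=0,\qquad(\nu,0)\in\sum_j\gamma_j\partial G_j(y,u)+\{0\}\times N_U(u).$$

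For smooth data, $\mathcal P(y)$ is empty exactly when the Mangasarian–Fromovitz condition with respect to $u$ holds at all feasible controls. The points $(y,u)$ above are the phase points of Dubovitskii and Milyutin [9], [10].

**Definition 2.2:** Let $(\bar x,\bar u)$ be admissible and let $\bar y(t)=(t,\bar x(t))$. A *multiplier set* consists of $\lambda_0\in\{0,1\}$, a function $q=(h,p)$ of bounded variation, $z\in L^1([0,1];\mathbb R^m_+)$ and a finite Borel measure $\mu\ge0$ on $[0,1]$ such that

**(CS)** $z(t)\cdot G(\bar y(t),\bar u(t))=0$ a.e.;

**(HC)** $H(\bar y(t),\bar u(t),q(t))=0$ a.e.;

**(AE)** $dq=w\,dt+\nu\,d\mu$, where $w$ is integrable, $(\nu,\gamma)$ is a Borel function with $(\nu(t),\gamma(t))\in\mathcal P(\bar y(t))$ $\mu$-a.e., and

$$(w,0)\in-\partial H(\bar y,\bar u,q)+\sum_jz_j\,\partial G_j(\bar y,\bar u)+\{0\}\times N_U(\bar u)\quad\text{a.e.}$$

The multiplier set *satisfies the PMP* if, in addition,

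**(NT)** $\lambda_0+\|p\|_\infty+\|z\|_1+\mu([0,1])>0$;

**(TC)** $(p(0-),-p(1+))\in\lambda_0\partial\varphi(\bar x(0),\bar x(1))+N^L_E(\bar x(0),\bar x(1))$;

**(WC)** for a.e. $t$, $H(\bar y(t),u,q(t))\le0$ for all $u\in U$ with $G(\bar y(t),u)\le0$.

For smooth data, (AE) splits into the costate equation and the stationarity condition, and $\nu\,d\mu$ plays the role of the term generated by the pure charge in [3].

Our main theorem uses only (CS), (HC) and (AE). Condition (HC) is available for strong minimizers. It is not among the weak conditions of [3], [10], and we make no claim about multipliers that violate it.

## III. EXAMPLES OF PROBLEMS WITH SINGULAR MULTIPLIERS

Our first example shows that, without (H2), a Cantor part can be unavoidable for an open set of bounds, even with $C^\infty$ data.

**Example 3.1:** Let $\kappa$ be the Cantor function, extended by constants to $\mathbb R$. Let $\rho\ge0$ be a $C^\infty$ function vanishing exactly on the Cantor set. All derivatives of $\rho$ vanish on that set, so $\rho\kappa$ is $C^\infty$, with derivatives $\rho^{(j)}\kappa$. Take $n=m=1$, $U=[0,1]$, $E=\mathbb R^2$ and

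$$f(u)=\int_0^u\rho,\qquad L(u)=\int_0^u\rho\kappa,\qquad g=x,\qquad\varphi=-2x(0)-2x(1).$$

The function $\ell=L\circ f^{-1}$ is convex on $[0,f(1)]$, and $\ell'=\kappa\circ f^{-1}$. Let $c$ satisfy the open conditions

$$\ddot c>0\ \text{ on }[0,1],\qquad 0<\dot c(0)<f(1/3),\qquad f(2/3)<\dot c(1)<f(1).$$

Then $P=\ell'(\dot c)$ is continuous, nondecreasing, nonconstant and locally constant outside a null set, and $0\le P\le1$. By convexity and integration by parts, the cost of an admissible $x$ exceeds that of $\bar x=c$ by at least

$$(2-P(1))(c-x)(1)+(2+P(0))(c-x)(0)+\int_0^1(c-x)\,dP\ \ge0.$$

So $\bar x$ is optimal. For any multiplier set satisfying the PMP, (WC) gives $p=\lambda_0P$ a.e., and (AE) gives $dp=z\,dt+d\mu$. If $\lambda_0=0$, then (TC) forces $z=0$ and $\mu=0$, contrary to (NT). Hence $\mu_c=dP\ne0$.

The second example shows that derivatives of order $n$ are needed in (2).

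**Example 3.2:** Take $U=\{0\}$, $L=0$, $g=x_1$, free endpoints, and the dynamics $\dot x_i=x_{i+1}$ for $i<n$, $\dot x_n=0$. Let $c$ be any polynomial of degree less than $n$ and let $\bar x=(c,\dot c,\dots,c^{(n-1)})$. Every finite measure $\mu\ge0$ belongs to a multiplier set: take $\lambda_0=1$, $z=0$, $dp_1=d\mu$, $\dot p_{i+1}=-p_i$ and $h=-p\cdot f$. The PMP holds for a suitable linear $\varphi$. The derivatives of $c$ up to order $n-1$ at a given time are arbitrary, so no generic condition on them excludes Cantor parts from all multiplier sets.

The last example is the residence time problem for underwater vehicles proposed in [3], here with one region and a compact control set.

**Example 3.3:** A vehicle with locally Lipschitz definable dynamics and cost, and with a compact definable control set, must spend at least a prescribed time in a closed definable region. Let $d$ be the signed distance to the region. Add a control $\beta\in\{0,1\}$, a counter $\dot s=\beta$ and the constraint

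$$\beta\,d(x)-(1-\beta)\le c(t),\qquad |c|<1.$$

The counter can run only while $d(x)\le c(t)$. The constraint is in general only Lipschitz, and for every $c$ it is nonregular where $\beta=1$ and $d(x)=c(t)$. Hypotheses (H1) and (H2) hold.

The costate of the counter is a constant $\lambda_1$. If $\lambda_1>0$, then (HC) and (WC) give

$$\lambda_1\,1_{\{d(\bar x(t))\le c(t)\}}=-h(t)-\max_u\,\{p(t)\cdot f-\lambda_0L\}\quad\text{a.e.},$$

where $p$ and $f$ now refer to the vehicle alone. The right side has bounded variation. Thus, up to a null set, the residence times form finitely many intervals, and $\mu$ has an atom at every entry and exit in $(0,1)$.

## IV. ON DERIVATIONS OF THE REAL FIELD

In this section and the next we assume (H1) and (H2). The structure $(\mathbb R,+,\cdot,<,f,L,g,U)$ is o-minimal. We call a set or a map *basic* if it is definable in this structure without parameters. There are only countably many basic sets. We use the monotonicity theorem, $C^r$ cell decomposition and definable choice, none of which introduces new parameters [13].

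For a finite tuple $b$ of real numbers, $\operatorname{dcl}(b)$ is the countable field of values $F(b)$ of basic functions. The tuple $b$ is *independent* if it lies in no basic set with empty interior. A point of a basic $C^1$ cell $Z$ is *generic in $Z$* if it lies in no basic set of dimension less than $\dim Z$. The following consequences of cell decomposition are standard.

- Every point is generic in some basic $C^1$ cell, and the generic points of a cell are dense in it.
- A basic set containing a generic point of $Z$ contains a neighbourhood of that point in $Z$. A basic function defined at an independent tuple is $C^2$ near it.
- Every tuple has an independent subtuple $b$ such that all its entries belong to $\operatorname{dcl}(b)$.
- If $b$ is independent and $\tau\notin\operatorname{dcl}(b)$, then $(b,\tau)$ is independent.

**Definition 4.1:** ([14]) A *derivation* is a map $\theta:\mathbb R\to\mathbb R$ such that

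$$\theta(F(\xi))=\nabla F(\xi)\cdot\theta\xi$$

whenever $F$ is basic and of class $C^1$ near $\xi$. Here $\theta$ acts on tuples entry by entry.

A derivation is additive, obeys the Leibniz rule and vanishes on $\mathbb Q$. It acts on numbers, not on functions, and in general it is not continuous.

**Lemma 4.1:** (i) Derivations form a real vector space, closed under the bracket $[\theta,\eta]=\theta\circ\eta-\eta\circ\theta$.

(ii) The value of a derivation at an independent tuple $b$ can be prescribed arbitrarily, and it determines the derivation on $\operatorname{dcl}(b)$.

(iii) If $\xi$ belongs to a basic $C^1$ cell $Z$, then $\theta\xi\in T_\xi Z$ for every derivation $\theta$. If $\xi$ is generic in $Z$, every tangent vector has this form.

**Proof:** For (i) and (ii), see [14, Lemmas 2.19 and 2.13]. Up to a permutation of coordinates, $Z$ is the graph of a basic $C^1$ map over an open set, and its generic points lie over independent tuples. So (iii) follows from the definition and (ii). ∎

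The next lemma is a form of the known fact that, in a definable family, limits commute with differentiation at generic parameters (compare [17]).

**Lemma 4.2:** Let $b$ be independent and let $\theta$ be a derivation. For $\tau\notin\operatorname{dcl}(b)$, let $\theta_\tau$ be a derivation with $\theta_\tau b=\theta b$ and $\theta_\tau\tau=0$. If $F$ is basic and $F(b,\tau)\to F_0\in\mathbb R$ as $\tau\downarrow0$, then $\theta_\tau(F(b,\tau))\to\theta F_0$.

**Proof:** The limit of $F(b',\tau)$ exists and is finite on a basic set of points $b'$, hence near $b$, and it is a basic function of $b'$. Subtracting it, we may assume that it vanishes near $b$.

The set of small $\tau>0$ for which $F$ is not $C^1$ near $(b,\tau)$ is definable and contained in $\operatorname{dcl}(b)$, so it is finite. For $\tau\notin\operatorname{dcl}(b)$ we have $\theta_\tau(F(b,\tau))=\nabla_bF(b,\tau)\cdot\theta b$. It therefore suffices to show that $\nabla_bF(b,\tau)\to0$.

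Otherwise, by monotonicity, there are an index $i$, a sign and positive rationals $\varepsilon,\tau_0$ such that, for all $\tau\in(0,\tau_0)$, $F$ is $C^1$ near $(b,\tau)$ and $\pm\partial_iF(b,\tau)>\varepsilon$. This property of $b$ defines a basic set, so it holds near $b$. For a small fixed $s>0$ we get $|F(b+se_i,\tau)-F(b,\tau)|\ge\varepsilon s$ for all $\tau<\tau_0$. This is impossible, since both terms tend to zero. ∎

Call a basic set $\Lambda\subset\mathbb R^N\times\mathbb R^N$ *conormal* if $\zeta\cdot\theta\xi=0$ for all $(\xi,\zeta)\in\Lambda$ and all derivations $\theta$. Split the variables as $\xi=(Y,q)$ and $\zeta=(\alpha,\beta)$. The point of the next estimate is that $|\alpha|$, which may be very large, is multiplied by the distance in $Y$ alone.

**Lemma 4.3:** Let $\Lambda$ be conormal. For every point $(Y,q)$, every derivation $\theta$ and every $\varepsilon>0$ there is $K>0$ such that

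$$|\alpha\cdot\theta Y+\beta\cdot\theta q|\le K|\alpha|\,|Y'-Y|+\varepsilon|\beta|\tag{3}$$

for all $(Y',q',\alpha,\beta)\in\Lambda$ with $|Y'-Y|+|q'-q|\le1/K$.

**Proof:** Suppose not. Choose an independent $b$ such that $\varepsilon$ and the entries of $Y,q,\theta Y,\theta q$ lie in $\operatorname{dcl}(b)$. Definable choice gives a curve $s\mapsto(Y',q',\alpha,\beta)\in\Lambda$, definable with parameters $b$, with $|Y'-Y|+|q'-q|\le s$, that violates (3) for $K=1/s$.

By monotonicity, either $Y'=Y$ for small $s$, or $|Y'-Y|$ is continuous and strictly increasing for small $s$. Use the parameter $\tau=s$ in the first case and $\tau=|Y'-Y|$ in the second. Then $Y'=Y+\tau v(\tau)$, where $v\equiv0$ or $|v|\equiv1$. The curve $v$ has a limit as $\tau\downarrow0$, and $K\to\infty$.

Take $\tau\notin\operatorname{dcl}(b)$ and $\theta_\tau$ as in Lemma 4.2. Since $\Lambda$ is conormal,

$$0=\alpha\cdot(\theta Y+\tau\,\theta_\tau v)+\beta\cdot\theta_\tau q'.$$

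By Lemma 4.2, $\theta_\tau v$ stays bounded (it is zero in the first case) and $\theta_\tau q'\to\theta q$. Hence (3) holds for small $\tau$, a contradiction. ∎

Taking the block $q$ empty and letting $Y'\to Y$, we see that the closure of a conormal set is conormal. This yields the following version of the projection formula of Bolte, Daniilidis, Lewis and Shiota [5].

**Lemma 4.4:** Let $\theta$ be a derivation. If $F$ is basic and locally Lipschitz and $\zeta\in\partial F(\xi)$, then $\theta(F(\xi))=\zeta\cdot\theta\xi$. If $u\in U$ and $\chi\in N_U(u)$, then $\chi\cdot\theta u=0$.

**Proof:** The pairs $((\xi,F(\xi)),(\nabla F(\xi),-1))$, with $F$ of class $C^1$ near $\xi$, form a conormal set. The excluded points $\xi$ form a null set. Passing to the closure and to convex combinations, Clarke's gradient formula gives the first assertion.

Apply it to the distance function $d_U$. Since $\partial d_U(u)$ generates $N^C_U(u)$, the graph of $N^C_U$ is conormal. So is its closure, and the second assertion follows. ∎

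## V. THE NATURE OF THE MULTIPLIERS

We start by collecting the pointwise relations of Definition 2.2 in one basic set that does not depend on the function $c$. In this section $c_0,c_1,\dots$ denote vectors in $\mathbb R^m$, standing for the value of the bound and its successive derivatives. Put $Y=(y,c_0)$. Let $\Lambda$ consist of the quadruples $(Y,q,\alpha,\beta)$ of the following two kinds.

(a) $\alpha=(w,-z)$ and $\beta=-(1,f(y,u))$, where $u\in U$, $\lambda_0\in\{0,1\}$, $H(y,u,q)=0$, $z_j(g_j(y,u)-c_{0j})=0$ for all $j$, and

$$(w,0)\in-\partial H(y,u,q)+\sum_jz_j\partial g_j(y,u)+\{0\}\times N_U(u).$$

(b) $\beta=0$, $q$ is arbitrary, and $\alpha$ is a convex combination of vectors $(\nu,-\gamma)$. For each of these there is $u\in U$ with $\gamma_j(g_j(y,u)-c_{0j})=0$ for all $j$ and

$$(\nu,0)\in\sum_j\gamma_j\partial g_j(y,u)+\{0\}\times N_U(u).$$

**Lemma 5.1:** The set $\Lambda$ is conormal.

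**Proof:** It is basic, because Carathéodory's theorem bounds the length of the convex combinations involved.

In case (a), apply a derivation $\theta$ to the equality $H=0$. Since $\partial H\subset\sum_ip_i\partial f_i-\lambda_0\partial L$, Lemma 4.4 gives

$$\zeta\cdot\theta(y,u)+(1,f)\cdot\theta q=0\quad\text{for all }\zeta\in\partial H.$$

If $z_j\neq0$, then $g_j(y,u)=c_{0j}$, so $\zeta\cdot\theta(y,u)=\theta c_{0j}$ for all $\zeta\in\partial g_j$. Multiplying the inclusion by $\theta(y,u)$, we obtain $w\cdot\theta y=(1,f)\cdot\theta q+z\cdot\theta c_0$, as required. In case (b) the same computation gives $\nu\cdot\theta y=\gamma\cdot\theta c_0$. ∎

We now work in the space of points

$$\xi=(t,x,c_0,\dots,c_{2n},h,p),\qquad\text{with}\qquad\pi(\xi)=(t,c_0,\dots,c_n).$$

The components of a vector $\theta$ of this space are written $\theta t,\theta x,\dots$, in agreement with the notation for derivations. For vectors and derivations alike, put

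$$\omega(\theta,\eta)=\theta p\cdot\eta x-\eta p\cdot\theta x.$$

Consider three properties of a point $\xi$ of a basic $C^1$ cell $Z$.

**(A)** The conclusion of Lemma 4.3 holds for $\Lambda$, at the components $(Y,q)$ of $\xi$, for every $\theta\in T_\xi Z$ and every $\varepsilon>0$.

**(B)** There is a sequence of increments $\Delta\to0$, with $\xi+\Delta\in Z$ and $\Delta t\ne0$, along which $\Delta x$ and $\Delta c_{2n}$ are $O(\Delta t)$, $\Delta c_l=c_{l+1}\Delta t+o(\Delta t)$ for $l<2n$, and

$$\omega(\Delta,\theta)=\theta h\,\Delta t+o(\Delta t)\quad\text{for all }\theta\in T_\xi Z\text{ with }\theta t=0,\ \theta c_0=0.\tag{4}$$

**(C)** There are $\delta\in T_\xi Z$, with $\delta t=0$ and $\delta c_0=\dots=\delta c_{2n}=0$, and $\gamma\in\mathbb R^m\setminus\{0\}$ such that

$$\omega(\delta,\theta)=\gamma\cdot\theta c_0\quad\text{for all }\theta\in T_\xi Z\text{ with }\theta t=0.\tag{5}$$

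Property (B) will come from the Hamiltonian motion and (C) from the Cantor part. We say that $\xi$ is a *good point* of $Z$ if (A) holds and at least one of (B), (C) fails. Tangent spaces are finite dimensional, so all three properties can be expressed with quantifiers over real numbers. The good points of $Z$ therefore form a basic set.

In (B), the increment $\Delta p$ may be much larger than $\Delta t$, so $\Delta/\Delta t$ need not have a limit. The next lemma produces a time derivative nonetheless.

**Lemma 5.2:** Let $\xi$ be generic in $Z$ and satisfy (B). Then there are a derivation $D$ and a vector $\hat z\in\mathbb R^m$ such that $Dt=1$, $Dc_l=c_{l+1}$ for $l<2n$, and

$$\omega(D,\theta)=\theta h+\hat z\cdot\theta c_0\quad\text{for all derivations }\theta\text{ with }\theta t=0.\tag{6}$$

**Proof:** Write $Y=\Psi(b)$, with $b$ an independent subtuple of $Y$ and $\Psi$ basic. By Lemma 4.1,

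$$X:=\{\theta x:\ \theta\text{ a derivation},\ \theta t=0,\ \theta c_0=0\}=\{v:\ (0,v,0)\in\operatorname{range}\Psi'(b)\}.$$

This subspace is defined by linear algebra over the field $\operatorname{dcl}(b)$. So it has a basis $X_1(b),\dots,X_d(b)$, where the maps $X_i$ are basic and $C^1$ near $b$. For $\xi'$ near $\xi$, with corresponding subtuple $b'$, define

$$r_i(\xi')=p'\cdot X_i(b'),\qquad R(\xi')=(t',x',c_0',\dots,c'_{2n},r_1(\xi'),\dots,r_d(\xi')).$$

Along the sequence in (B) we have $\Delta b=O(\Delta t)$ and $\Delta p\to0$. Hence

$$r_i(\xi+\Delta)-r_i(\xi)=\Delta p\cdot X_i(b)+p\cdot X_i'(b)\Delta b+o(\Delta t).\tag{7}$$

By (4), $\Delta p\cdot X_i(b)=O(\Delta t)$. The quotients $(R(\xi+\Delta)-R(\xi))/\Delta t$ are thus bounded, and we pass to a subsequence along which they converge.

Let $Z'$ be a basic $C^1$ cell in which $R(\xi)$ is generic. The basic set $R^{-1}(Z')$ contains $\xi$, hence a neighbourhood of $\xi$ in $Z$. The limit of the quotients is therefore tangent to $Z'$. By Lemma 4.1 it equals $D(R(\xi))$ for some derivation $D$. In particular $Dt=1$, $Dc_l=c_{l+1}$ for $l<2n$, $Dx=\lim\Delta x/\Delta t$ and $Db=\lim\Delta b/\Delta t$.

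The Leibniz rule gives $D(r_i(\xi))=Dp\cdot X_i(b)+p\cdot X_i'(b)Db$. Comparing with (7), we find

$$Dp\cdot v=\lim\,\Delta p\cdot v/\Delta t\quad\text{for all }v\in X.$$

So (4) yields $\omega(D,\theta)=\theta h$ whenever $\theta t=0$ and $\theta c_0=0$. On the space of derivations with $\theta t=0$, the linear functional $\omega(D,\theta)-\theta h$ therefore factors through $\theta\mapsto\theta c_0$. This is (6). ∎

**Lemma 5.3:** If $\xi$ is generic in $Z$ and $\pi(\xi)$ is independent, then $\xi$ is a good point of $Z$.

**Proof:** Property (A) follows from Lemmas 4.1, 4.3 and 5.1. Suppose that (B) and (C) both hold. Take $D$ and $\hat z$ from Lemma 5.2, and represent $\delta$ by a derivation.

For any derivations $\theta,\eta$,

$$D(\omega(\theta,\eta))-\omega([D,\theta],\eta)-\omega(\theta,[D,\eta])=\theta(\omega(D,\eta))-\eta(\omega(D,\theta))-\omega(D,[\theta,\eta]).$$

Indeed, by the Leibniz rule both sides equal

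$$\theta Dp\cdot\eta x-\eta p\cdot\theta Dx+\theta p\cdot\eta Dx-\eta Dp\cdot\theta x.$$

If $\theta t=\eta t=0$, then $[\theta,\eta]t=0$. Inserting (6) in the right side, the terms in $h$ cancel and we get

$$\omega([D,\theta],\eta)=D(\omega(\theta,\eta))-\omega(\theta,[D,\eta])-\theta\hat z\cdot\eta c_0+\eta\hat z\cdot\theta c_0.\tag{8}$$

Define $\delta_0=\delta$ and $\delta_{i+1}=[D,\delta_i]$. Since $Dt=1$, bracketing with $D$ preserves the condition $\theta t=0$. Moreover $\delta_{i+1}c_l=D\delta_ic_l-\delta_ic_{l+1}$ for $l<2n$. By induction,

$$\delta_it=0,\qquad\delta_ic_l=0\quad\text{for }i+l\le2n.\tag{9}$$

We claim that for $0\le i\le n$ there are vectors $\gamma_{il}\in\mathbb R^m$ such that

$$\omega(\delta_i,\eta)=\gamma\cdot\eta c_i+\sum_{l<i}\gamma_{il}\cdot\eta c_l\quad\text{whenever }\eta t=0.\tag{10}$$

For $i=0$ this is (5). For any $a\in\mathbb R^m$ and $l<2n$ we have

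$$D(a\cdot\eta c_l)-a\cdot[D,\eta]c_l=Da\cdot\eta c_l+a\cdot\eta c_{l+1}.$$

Use (8) with $\theta=\delta_i$, whose last term vanishes by (9), and apply (10) to $\eta$ and to $[D,\eta]$. The last identity then gives (10) for $i+1$.

Because $\pi(\xi)$ is independent, we can prescribe $\eta c_0,\dots,\eta c_n$ freely while keeping $\eta t=0$. As $\gamma\ne0$, the $n+1$ functionals in (10) are linearly independent. Hence so are the vectors

$$(\delta_ix,\delta_ip)\in\mathbb R^{2n},\qquad i=0,\dots,n.$$

On the other hand, (9) and (10) give $\omega(\delta_i,\delta_j)=0$ for $0\le i,j\le n$. These vectors thus span an isotropic subspace of dimension $n+1$ for the standard symplectic form of $\mathbb R^{2n}$. No such subspace exists. ∎

**Lemma 5.4:** There are finitely many basic $C^1$ cells and a closed basic set $\Sigma\subset\mathbb R^{1+m(n+1)}$ with empty interior such that every $\xi$ with $\pi(\xi)\notin\Sigma$ is a good point of one of the cells.

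**Proof:** We prove the statement for the points of an arbitrary basic set, by induction on its dimension. Basic sets with empty interior are stable under closure and finite unions, so it suffices to treat a $C^1$ cell $Z$.

Let $Z_0$ be the set where $\pi|_Z$ is not a submersion. If $\xi\in Z$ and $\pi(\xi)$ is independent, then $\xi\notin Z_0$ by Lemma 4.1. So the basic set $\pi(Z_0)$ contains no independent tuple and has empty interior. We include it in $\Sigma$.

If $\xi\notin Z_0$ is generic in $Z$, then $\theta(\pi(\xi))$ takes all values as $\theta$ ranges over the derivations. By Lemma 4.1(iii), $\pi(\xi)$ is independent, and by Lemma 5.3, $\xi$ is good. The points of $Z\setminus Z_0$ that are not good thus form a basic set containing no generic point of $Z$. This set is empty or has smaller dimension, and the induction hypothesis applies to it. ∎

We can now state the main result.

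**Theorem 5.5:** Assume (H1) and (H2). There is a closed definable set $\Sigma\subset\mathbb R^{1+m(n+1)}$ with empty interior, depending only on $f,L,g$ and $U$, with the following property. For every smooth bound $c$, every admissible process and every multiplier set for it,

$$\mu_c\big(\{t\in[0,1]:\ j^nc(t)\notin\Sigma\}\big)=0.$$

**Proof:** Take $\Sigma$ from Lemma 5.4 and put

$$\xi(s)=(s,\bar x(s),c(s),\dots,c^{(2n)}(s),q(s)),\qquad Y(s)=(s,\bar x(s),c(s)).$$

Fix one of the cells $Z$ of that lemma. Let $T$ be the set of $t\in(0,1)$ that are not atoms of $\mu$ and for which $\xi(t)$ is a good point of $Z$. It is enough to prove that $\mu_c(T)=0$. We show that (B) and (C) both hold at $\xi(t)$ for $\mu_c$-almost every $t\in T$. The isolated points of $T$ are countable and can be disregarded.

Since $\partial G_j$ and $\partial g_j$ differ only by the derivative of the bound in the $t$ component, Definition 2.2 shows that

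$$\big(Y(s),q(s),\alpha(s),-(1,\dot{\bar x}(s))\big)\in\Lambda\ \ \text{a.e.},\qquad\big(Y(s),q(s),\alpha^\mu(s),0\big)\in\Lambda\ \ \mu\text{-a.e.}\tag{11}$$

Here $\alpha=(w+(z\cdot\dot c,0),-z)$ is integrable and $\alpha^\mu=(\nu+(\gamma\cdot\dot c,0),-\gamma)$ is bounded. The curve $Y$ has a Lipschitz constant $C$. We write $w_x,\nu_x$ for the $x$ components of $w,\nu$.

*Property (B).* Let $t$ be a nonisolated point of $T$. Take $\theta\in T_{\xi(t)}Z$ with $\theta t=0$ and $\theta c_0=0$, and take $\varepsilon>0$. As $q$ is continuous at $t$, (A) and (11) give, for $s$ near $t$,

$$|w_x(s)\cdot\theta x-\theta h-\dot{\bar x}(s)\cdot\theta p|\le KC|\alpha(s)|\,|s-t|+C\varepsilon\quad\text{a.e.},$$

$$|\nu_x(s)\cdot\theta x|\le KC|\alpha^\mu(s)|\,|s-t|\quad\mu\text{-a.e.}$$

Let $t'\in T\setminus\{t\}$ tend to $t$, let $I$ be the interval between $t$ and $t'$, and let $\Delta=\xi(t')-\xi(t)$. Integrating over $I$ and using $dp=w_x\,ds+\nu_x\,d\mu$, we obtain

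$$\frac{|\omega(\Delta,\theta)-\theta h\,\Delta t|}{|\Delta t|}\le KC\Big(\int_I|\alpha|\,ds+\int_I|\alpha^\mu|\,d\mu\Big)+C\varepsilon.$$

The integrals tend to zero and $\varepsilon$ is arbitrary, so (4) holds. The other requirements of (B) hold because $\bar x$ is Lipschitz and $c$ is smooth.

*Property (C).* The map $s\mapsto s+\mu_c([0,s])$ is an increasing homeomorphism onto an interval. Use it as a new time variable. By Lebesgue's theorem, $\xi$ is differentiable almost everywhere in this variable, and its derivative is the density of $d\xi$ with respect to $ds+d\mu_c$. The measure $\mu_c$ is singular with respect to both $ds$ and $\mu-\mu_c$. So at $\mu_c$-almost every $t$ the derivative is the vector $\delta$ with $\delta q=\nu(t)$ and all other components zero.

If such a $t$ is a nonisolated point of $T$, then $\delta\in T_{\xi(t)}Z$. Apply (A) to the second quadruple in (11) with $s=t$. The right side of (3) vanishes, so

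$$\omega(\delta,\theta)=\nu_x(t)\cdot\theta x=\gamma(t)\cdot\theta c_0\quad\text{for }\theta\in T_{\xi(t)}Z\text{ with }\theta t=0.$$

Since $\sum_j\gamma_j(t)=1$, this is (C).

Properties (B) and (C) cannot both hold at a good point. Hence $\mu_c(T)=0$. ∎

Call the bound $c$ *exceptional* if $j^nc(t)\in\Sigma$ for uncountably many $t\in[0,1]$. If $c$ is not exceptional, then $\mu_c=0$ for every multiplier set.

**Corollary 5.6:** Assume (H1) and (H2).

(i) For every smooth $c$ and almost every $\mathbb R^m$-valued polynomial $a$ of degree at most $n$, the bound $c+a$ is not exceptional. If $c$ is definable in the same structure as the data, for instance $c=0$, the remaining polynomials lie in a closed definable set with empty interior.

(ii) If $f,L,g,U$ are semialgebraic, there is a nonzero polynomial $Q$ such that every exceptional analytic bound satisfies $Q(t,c,\dot c,\dots,c^{(n)})=0$ on $[0,1]$.

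**Proof:** The map $(t,a)\mapsto j^n(c+a)(t)$ is a diffeomorphism of $\mathbb R^{1+m(n+1)}$. The preimage of $\Sigma$ is a finite union of $C^1$ manifolds of dimension at most $m(n+1)$. By Sard's theorem, almost every $a$ is a regular value of $(t,a)\mapsto a$ on each of them, and its fibre is then countable. If $c$ is definable, the set of $a$ with infinite fibre is definable and null, so its closure has empty interior. This proves (i).

In case (ii), $\Sigma$ is semialgebraic with empty interior, so some nonzero polynomial $Q$ vanishes on it. The analytic function $Q(j^nc(t))$ has uncountably many zeros and is therefore zero. ∎

## VI. A MAXIMUM PRINCIPLE

It remains to show that minimizers have multiplier sets. For smooth data, maximum principles with phase points go back to Dubovitskii and Milyutin [9], [19]. We prove the Lipschitz version we need, using their change of time together with Ekeland's principle. Definability is not used in this step.

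We rely on the following special case of the nonsmooth maximum principle of Clarke and de Pinho.

**Lemma 6.1:** ([8]) Let $(X,V)$ be a strong local minimizer of $\ell(X(0),X(1))+\int_0^1\mathcal L(\tau,X,V)\,d\tau$ subject only to $\dot X=F(X,V)$ and $V\in\mathcal U$. Suppose that $\mathcal U$ is compact, that $\ell$, $F$ and $\mathcal L(\tau,\cdot,\cdot)$ are locally Lipschitz uniformly in $\tau$, and that $\mathcal L$ is measurable and bounded in $\tau$. Then there is an absolutely continuous $P$ with $(P(0),-P(1))\in\partial^L\ell(X(0),X(1))$ such that, almost everywhere, $V$ maximizes $P\cdot F-\mathcal L$ over $\mathcal U$ and

$$(-\dot P,0)\in\partial_{X,V}\{P\cdot F-\mathcal L\}-\{0\}\times N^C_{\mathcal U}(V).$$

Normality will follow from Clarke's observation that calmness holds for almost all perturbations [7]. Fix a countable base $(O_i)$ of bounded open subsets of $C([0,1];\mathbb R^n)$. Let $W_i(c)>-\infty$ be the infimum of $(P_c)$ over the processes with $x\in O_i$, and let $\mathbf 1=(1,\dots,1)$. We call $c$ *calm* if

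$$\liminf_{r\downarrow0}\,\frac{W_i(c+r\mathbf 1)-W_i(c)}{r}>-\infty\quad\text{whenever }W_i(c)<\infty.$$

**Theorem 6.2:** Assume (H1). Every strong local minimizer $(\bar x,\bar u)$ of $(P_c)$ has a multiplier set satisfying the PMP. If $E=\{x_0\}\times\mathbb R^n$ and $c$ is calm, one can take $\lambda_0=1$.

**Proof:** Only a bounded region matters, so we assume the data globally Lipschitz.

*Step 1: an auxiliary control.* Let $\Gamma$ be the compact set of $(t,u)\in[0,1]\times U$ with $G(\bar y(t),u)\le0$. For each closed rational box $B$, let $A_B$ be the projection of $\Gamma\cap B$ on the time axis.

In those $A_B$ that have positive measure, choose pairwise disjoint subsets $A'_B$ of positive measure. To do so, choose subsets whose measures decrease at least by a factor $3$ at each step, and remove from each all the later ones. Let $\bar u'$ be a measurable selection of $\Gamma\cap B$ on $A_B'$, and let $\bar u'=\bar u$ elsewhere.

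Discarding the null sets $A_B$, we see that for almost every $t$, every $u$ with $(t,u)\in\Gamma$ and every neighbourhood $O$ of $(t,u)$,

$$\operatorname{meas}\{s:\ (s,\bar u'(s))\in O\}>0.\tag{12}$$

*Step 2: perturbed problems.* Consider the elements $e=(y_0,v,u,u')$, where $y_0\in\mathbb R^{1+n}$ and $(v,u,u')$ is a measurable function of $\tau\in[0,1]$ with values in $\mathcal U=[\frac12,\frac32]\times U\times U$. Their distance $d$ is the Euclidean distance of the initial points plus the $L^1$ distance of the controls. Let $y$ solve $\dot y=v\,(1,f(y,u))$, $y(0)=y_0$. Define

$$\psi(y,u,u')=\max_j\max\{G_j(y,u),G_j(y,u')\},$$

$$J(e)=\varphi(x(0),x(1))+\int_0^1vL(y,u)\,d\tau,\qquad S(e)=\operatorname{ess\,sup}\psi(y,u,u').$$

Let $I(e)$ be the distance from $(y(0),y(1))$ to $\{(0,x_0,1,x_1):(x_0,x_1)\in E\}$. Put $\bar e=(\bar y(0),1,\bar u,\bar u')$ and $\bar J=J(\bar e)$.

The space $\mathcal A_\rho=\{e:\|y-\bar y\|_\infty\le\rho\}$ is complete. On it $y,J,I$ are Lipschitz and bounded, and $S$ is lower semicontinuous. If $I(e)=0$, the change of variable $\tau\mapsto t(\tau)$ turns $e$ into a process of cost $J(e)$, admissible for the bound $c+S(e)^+\mathbf 1$, whose state is within $O(\rho)$ of $\bar x$. We fix $\rho$ small.

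In the general case, set for small $\varepsilon>0$

$$\Phi(e,s)=\max\{J(e)-\bar J+\varepsilon^2,\ I(e),\ s\}.$$

By optimality, $\Phi(e,S(e))>0$ on $\mathcal A_\rho$, and its value at $\bar e$ is $\varepsilon^2$. Ekeland's principle gives $e_\varepsilon$, with $d(e_\varepsilon,\bar e)\le\varepsilon$ and $S(e_\varepsilon)\le\varepsilon^2$, that minimizes

$$\Phi(e,S(e))+\varepsilon d(e,e_\varepsilon)\quad\text{over }\mathcal A_\rho.\tag{13}$$

In the calm case with $E=\{x_0\}\times\mathbb R^n$, take a set $O_i\ni\bar x$ in which $\bar x$ is optimal. Then $W_i(c+r\mathbf 1)\ge\bar J-M_0r$ for some $M_0$ and all $r\ge0$. Given $e\in\mathcal A_\rho$, replace $y_0$ by $(0,x_0)$, and replace $v$ by a convex combination with $\frac12$ or $\frac32$ that has integral $1$. This makes $I$ vanish and changes $y,J,S$ by $O(I(e))$. Hence, for small $\rho$ and large $M$,

$$J(e)+M\max\{I(e),S(e)\}\ge\bar J\quad\text{on }\mathcal A_\rho.$$

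In this case we set $\Phi(e,s)=J(e)+M\max\{I(e),s\}$, and $e_\varepsilon=\bar e$ minimizes (13).

*Step 3: an integral penalty.* Let $m_\varepsilon$ be the minimum in (13) and let $s_\varepsilon=S(e_\varepsilon)^+$. On $\mathcal A_{\rho/2}\times\mathbb R$ define

$$\Phi_K(e,s)=\Phi(e,s)+\varepsilon d(e,e_\varepsilon)+K\int_0^1(\psi-s)^+d\tau.$$

Then $\Phi_K(e_\varepsilon,s_\varepsilon)=m_\varepsilon$. We claim that $\inf\Phi_K\to m_\varepsilon$ as $K\to\infty$.

If $\Phi_K(e,s)\le m_\varepsilon$, the set $B=\{\tau:\psi>s+K^{-1/2}\}$ has measure at most $CK^{-1/2}$, with $C$ independent of $K$ and $(e,s)$. Divide $[0,1]$ into intervals of length between $2CK^{-1/2}$ and $4CK^{-1/2}$. In each interval, replace $(u,u')$ on $B$ by its value at one point of that interval outside $B$. The new element $\tilde e$ satisfies $d(\tilde e,e)=O(K^{-1/2})$ and $S(\tilde e)\le s+O(K^{-1/2})$. It belongs to $\mathcal A_\rho$ for large $K$. Inserting it in (13) gives $m_\varepsilon\le\Phi_K(e,s)+O(K^{-1/2})$, which proves the claim.

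For a sufficiently large $K\ge1/\varepsilon$, Ekeland's principle now gives $(e,s)$ within $\varepsilon$ of $(e_\varepsilon,s_\varepsilon)$ that minimizes $\Phi_K+\varepsilon(d(\cdot,e)+|\cdot-s|)$. In the general case we take it so close that $\Phi(e,s)>0$.

*Step 4: approximate multipliers.* For small $\varepsilon$ the restriction to $\mathcal A_{\rho/2}$ is inactive. Apply Lemma 6.1, with $y$, the integral of $vL$ and the constant $s$ as states.

The sum and maximum rules give weights $\lambda_0,\lambda',\lambda''\ge0$ for the terms $J,I,s$ of $\Phi$. Their sum is $1$ in the general case, while $\lambda_0=1$ and $\lambda'+\lambda''=M$ in the calm case. They also give an arc $q$, measurable $z,z'\ge0$, and measurable selections

$$A\in\partial H(y,u,q),\quad\zeta_j\in\partial G_j(y,u),\quad\zeta'_j\in\partial G_j(y,u'),\quad\chi\in N^C_U(u),\quad\chi'\in N^C_U(u').$$

Write $|z|=\sum_j z_j$, and let superscripts denote components. Then

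$$\dot q=-vA^y+\sum_jz_j\zeta^y_j+\sum_jz_j'\zeta_j'^{\,y},\tag{14}$$

$$-vA^u+\sum_jz_j\zeta^u_j+\chi=O(\varepsilon),\qquad\sum_jz'_j\zeta_j'^{\,u}+\chi'=O(\varepsilon),\tag{15}$$

$$(q(0),-q(1))\in\lambda_0\partial\varphi+\lambda'\partial^LI+O(\varepsilon),\qquad\int_0^1(|z|+|z'|)\,d\tau=\lambda''+O(\varepsilon).\tag{16}$$

In (16), $\varphi$ and $I$ are regarded as functions of $(y(0),y(1))$, and the second relation is the adjoint equation for $s$. Moreover, $z_j>0$ implies $G_j(y,u)=\psi\ge s$, and similarly for $z_j'$. By Gronwall's lemma, $q$ and its variation are bounded independently of $\varepsilon$.

Now use the maximum condition three times: vary $v$, exchange $u$ and $u'$, and replace both by $\bar u(\tau)$. Since $s=O(\varepsilon)$, $\|y-\bar y\|_\infty=O(\varepsilon)$ and $K\ge1/\varepsilon$, we obtain, almost everywhere,

$$H(y,u,q)=O(\varepsilon)\ \text{ if }|v-1|\le\tfrac14,\qquad H(y,u',q)\le H(y,u,q)+O(\varepsilon),\qquad\psi\le O(\varepsilon).\tag{17}$$

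*Step 5: passage to the limit.* Let $\varepsilon\to0$ along a sequence for which the weights converge, $(v,u,u')\to(1,\bar u,\bar u')$ a.e., and, by Helly's theorem, $q$ converges pointwise to some $\bar q$.

By the biting lemma (see [10, Lemma 2]), along a subsequence there are sets $T$, with measure tending to $1$, such that the functions $1_Tz$ are uniformly integrable. Enlarging these sets slightly, we may assume that $|z|\ge R$ outside $T$, where $R\to\infty$. By (15), $|\chi|\le C(1+|z|)$. So $A$, $1_Tz_j$, $1_Tz_j\zeta_j$ and $1_T\chi$ converge weakly in $L^1$ along a further subsequence.

By upper semicontinuity and uniform integrability, the distances of $A$, $1_T(z_j,z_j\zeta_j)$ and $1_T\chi$ from the respective closed convex sets

$$\partial H(\bar y,\bar u,\bar q),\qquad\{(r,r\zeta):\ r\ge0,\ rG_j(\bar y,\bar u)=0,\ \zeta\in\partial G_j(\bar y,\bar u)\},\qquad N_U(\bar u)$$

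tend to zero in $L^1$. The weak limits therefore lie in these sets. Let $\bar z$ and $w$ be the weak limits of $1_Tz$ and $-vA^y+1_T\sum_jz_j\zeta_j^y$. Together with the first relation in (15), this gives (CS) and the inclusion for $w$ in (AE).

For the rest of (14), let $\sigma_\varepsilon$ be the sum of two measures:

- the image of $|z|\,d\tau$, restricted to the complement of $T$, under $\tau\mapsto(\tau,\sum_jz_j\zeta^y_j/|z|,\,z/|z|)$;
- the analogous image of $|z'|\,d\tau$, restricted to $\{|z'|>\sqrt\varepsilon\}$.

The part of (14) that is left out is $O(\sqrt\varepsilon)$. The measures $\sigma_\varepsilon$ have bounded masses and supports, so a subsequence converges weakly$^*$ to some $\sigma$. Divide the relations (15) by $|z|$ and $|z'|$, respectively, and use the last estimate in (17). It follows that every $(t,\nu,\gamma)$ in the support of $\sigma$ satisfies $(\nu,\gamma)\in\mathcal P(\bar y(t))$.

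Let $\mu$ be the time marginal of $\sigma$, and let $(\nu(t),\gamma(t))$ be the barycentre of its conditional measure at $t$. This point lies in $\mathcal P(\bar y(t))$ by convexity, and (14) becomes $d\bar q=w\,dt+\nu\,d\mu$. The outer values of $\bar q$ are the limits of $q(0)$ and $q(1)$. Thus (AE) holds, and (16) gives (TC).

From (17) we get (HC) and $H(\bar y,\bar u',\bar q)\le0$ a.e. By (12), this implies (WC) at almost every continuity point of $\bar q$.

In the calm case $\lambda_0=1$. In the general case the limits satisfy

$$\lambda_0+\lambda'+\|\bar z\|_1+\mu([0,1])=1.$$

If (NT) failed, we would have $\lambda'=1$, and $\bar q$ would be continuous and, by (HC), zero. But a positive weight $\lambda'$ requires $I(e)=\Phi(e,s)>0$, and then all elements of $\partial^LI$ have norm one. So (16) would give $|(\bar q(0-),\bar q(1+))|=1$, a contradiction. If $\lambda_0>0$, we rescale the multipliers to make it $1$. ∎

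Putting our results together, we arrive at the following statement.

**Theorem 6.3:** Assume (H1) and (H2). For almost every $\mathbb R^m$-valued polynomial $a$ of degree at most $n$, the following assertions hold for $(P_{c+a})$.

(i) Every strong local minimizer has a multiplier set satisfying the PMP. If $E=\{x_0\}\times\mathbb R^n$, one can take $\lambda_0=1$.

(ii) For every multiplier set of every admissible process there are an integrable function $z_0\ge0$, at most countably many times $t_i$, and summable masses $m_i>0$ such that

$$\mu=z_0\,dt+\sum_im_i\,\delta_{t_i},\qquad dq=(w+z_0\nu)\,dt+\sum_im_i\,\nu(t_i)\,\delta_{t_i}.$$

In particular, the costate is the sum of an absolutely continuous function and an absolutely convergent series of jumps in phase directions.

**Proof:** Assertion (ii) follows from Theorem 5.5 and Corollary 5.6. For (i), it suffices by Theorem 6.2 to show that $c+a$ is calm for almost every $a$.

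The function $a\mapsto W_i(c+a)$ is nonincreasing with respect to the cone of polynomials that are nonnegative on $[0,1]$. This cone has nonempty interior, so the boundaries of the sublevel sets are empty or Lipschitz graphs, and the function is Lebesgue measurable. By monotonicity, calmness can be tested along $r=2^{-j}$, so the set of calm bounds $c+a$ is measurable too. On each line with direction $\mathbf 1$, the function is monotone, hence differentiable at almost every point where it is finite. Fubini's theorem completes the proof. ∎

## VII. FUTURE WORK

For a prescribed bound such as $c=0$, Theorem 5.5 confines the Cantor part to the times at which $j^nc(t)\in\Sigma$, and this may be the whole interval. Example 3.2 shows that some multipliers can then have a Cantor part. We do not know whether every minimizer of a definable problem with a definable bound has at least one multiplier set that satisfies the PMP and has no Cantor part.

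We have not treated equality mixed constraints or unbounded control sets. Nor do our results give information on sweeping processes, whose complementarity structure is destroyed when the bounds are perturbed. Finally, for numerical purposes it would be useful to compute $\Sigma$ in concrete classes of problems and to identify those in which the number of atoms is finite.
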